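# The Step-Size Threshold of Online Localized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online localized conformal prediction (OLCP) evaluates a kernel-weighted quantile at a level that is updated by feedback and projected onto $[0,1]$. Its coverage guarantee assumes that the projection is rarely active. We determine when this holds uniformly over i.i.d. streams with unlimited calibration data. For every positive localizer, the answer depends on one geometric constant $\kappa$, which we call the *hub number*. At target miscoverage $\alpha$ and small step size $\gamma$, the worst-case boundary term is $\alpha\exp\{-\Theta(\alpha/(\gamma\kappa))\}$. As $\gamma\to0$, the worst-case miscoverage tends to $\alpha$ if and only if $\gamma\kappa\to0$, and it tends to $1/2$ if $\gamma\kappa\to\infty$. For the exponential localizer, $\kappa=1+\pi/2$ on the line and $\kappa\sim\frac7{24}\sqrt{6\pi d}\,(4/3)^{d/2}$ in $\mathbb R^d$. For a nonintegrable radial localizer that decreases to zero, $\kappa=\infty$ and no step size suffices.

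## 1 Introduction

Online conformal methods construct sets $C_t(X_t)$ for a stream $(X_t,Y_t)$ with the aim that
$$\frac1T\sum_{t=1}^T\mathbf 1\{Y_t\notin C_t(X_t)\}\approx\alpha .$$

Weighting past scores by covariate similarity lets the sets adapt to local uncertainty. It also separates the nominal level of the quantile from its actual miscoverage, even for i.i.d. data [5]. Earlier work corrects this by recalibration [5] or randomization [6].

Lai and Raskutti [7] correct it by feedback. Their method, OLCP, lowers the level after each miss and clips it at zero to keep the sets finite. They prove long-run coverage provided that the total amount clipped is sublinear. Their sufficient conditions for this assume that the localized sets seldom miss at levels near zero.

This raises a question: *how small must the step size be for feedback to correct the error caused by localization?* If the correct level is smaller than a single step, the update keeps jumping over it, and the projection erases the resulting deficit.

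We answer the question with three results.

- We introduce the hub number $\kappa$ of a localizer. It is the best distribution-free constant by which localization can multiply miscoverage (Proposition 3.2).
- We bound the miscoverage of OLCP on every i.i.d. stream, with no assumption on the boundary terms. A lower bound with an exponent of the same order holds for every localizer, so $\gamma\kappa\to0$ is the exact condition for uniform validity (Theorems 3.3 and 3.4).
- We compute $\kappa$ for the exponential localizer of [7], exactly for $d=1$ and with its leading constant as $d\to\infty$. We also determine which radial localizers have finite $\kappa$ (Theorem 3.5).

## 2 Problem setup and related work

A *localizer* is a fixed measurable function $H:\mathcal X^2\to(0,1]$ with $H(x,x)=1$. Let $S_t=s(X_t,Y_t)\ge0$ for a pretrained score $s$. Unless stated otherwise, the pairs $(X_t,S_t)$ are i.i.d. with an arbitrary law $P$. Every such law can arise from an absolute residual score.

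**Online localized conformal prediction (OLCP).** Let $\mathcal I_t$ consist of the $r_t=\min(R,t-1)$ most recent rounds. OLCP thresholds the score at the lower $(1-\alpha_t)$-quantile of $\{S_i:i\in\mathcal I_t\}$, with weights proportional to $H(X_t,X_i)$. Its error indicator is therefore
$$\mathrm{err}_t=\mathbf 1\{\beta_t\le\alpha_t\},\qquad 
\beta_t=\frac{\sum_{i\in\mathcal I_t}H(X_t,X_i)\mathbf 1\{S_i\ge S_t\}}{\sum_{i\in\mathcal I_t}H(X_t,X_i)},$$
where we set $\beta_1=0$. Starting from $\alpha_1\in[0,1]$, it updates
$$\alpha_{t+1}=\Pi_{[0,1]}\big(\alpha_t+\gamma(\alpha-\mathrm{err}_t)\big).$$
Let $L_t,U_t\ge0$ be the amounts clipped at $0$ and at $1$. Telescoping gives [7, Proposition 3.1]
$$\sum_{t=1}^T(\mathrm{err}_t-\alpha)=\frac{\alpha_1-\alpha_{T+1}}\gamma+\frac1\gamma\sum_{t=1}^T(L_t-U_t).\tag{1}$$

**Worst-case criteria.** We study
$$\mathrm{Err}=\sup_P\limsup_{R\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mathrm{err}_t,\qquad
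\mathrm{Low}=\sup_P\limsup_{R\to\infty}\limsup_{T\to\infty}\frac1{\gamma T}\sum_{t\le T}\mathbb E L_t .$$
Letting $R\to\infty$ excludes failures that are due only to a shortage of nearby calibration points. In this limit $\beta_t$ approaches the population rank $\beta_t^*=\beta^*(X_t,S_t)$, where
$$\beta^*(x,s)=\frac{\mathbb E[H(x,X)\mathbf 1\{S\ge s\}]}{\mu(x)},\qquad \mu(x)=\mathbb E H(x,X)>0 .$$

**Localized conformal prediction at a fixed level.** The uncorrected offline method, called baseLCP in [6], places the test point's own weight at $+\infty$. At level $u$, it misses observation $n+1$ exactly when $p_{n+1}\le u$, where
$$p_i=\frac{\sum_{j\le n+1}H(X_i,X_j)\mathbf 1\{S_j\ge S_i\}}{\sum_{j\le n+1}H(X_i,X_j)} .$$
Guan [5, Proposition 2.5] shows that its coverage can tend to zero as the dimension grows. That example surrounds an atom with low score by $2d$ atoms with high scores. It is the closest earlier result, and our lower bounds generalize its construction.

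**Other related work.** The feedback rule is due to Gibbs and Candès [4]. Zaffran et al. [12] study its level as a Markov chain without localization. Opoku and Banahene [9] note that the projected update has no two-sided $O(1/T)$ guarantee in general. Recent conditional-coverage analyses treat the randomized and recalibrated localized methods [2, 8].

Bounding the total influence of one point is the idea behind Stone's lemma [11] and Aldaz's sharp bounds for ball averages [1]. In our problem the ordering of the scores also enters the constant. The word *hub* comes from nearest-neighbor methods [10].

## 3 Methods and guarantees

### 3.1 The hub number of a localizer

A mass of low scores at a point $z$ pulls down the localized quantiles around it. We measure how much surrounding mass it can leave uncovered.

**Definition 3.1.** A finite sequence $(x_i,m_i)_{i\le N}$ of points and positive masses is *admissible with hub $z$* if
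$$\sum_{j\le i}m_jH(x_i,x_j)\le H(x_i,z)\qquad\text{for all } i.\tag{2}$$
The *hub number* $\kappa=\kappa(H)\in[1,\infty]$ is the supremum of $\sum_i m_i$ over all hubs and admissible sequences.

Only one hub appears in the definition. A splitting argument, given in Appendix A, shows that this controls every data distribution.

**Proposition 3.2 (Coverage at a fixed level).** Let $u\in(0,1)$.

(a) For exchangeable data and every $n$, $\mathbb P(p_{n+1}\le u)\le\kappa u$. For every $P$, $\mathbb P(\beta^*(X,S)\le u)\le\kappa u$.

(b) For i.i.d. data,
$$\sup_P\liminf_{n\to\infty}\mathbb P(p_{n+1}\le u)\ge\frac{\kappa u}{1-u+\kappa u},$$
where the right side is $1$ if $\kappa=\infty$. In particular, no smaller constant can replace $\kappa$ in (a).

### 3.2 OLCP: boundary terms and the step-size threshold

Throughout this subsection, $0<\alpha\le1/8$ and $0<\gamma\le1/4$. Proposition 3.2 identifies $\alpha/\kappa$ as a safe level. Its distance from zero, in units of the step size, is
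$$b=\frac{\alpha}{\gamma\kappa}.$$

**Theorem 3.3 (Finite-sample coverage of OLCP).** Suppose that $b\ge6$. For every $P$, $R$ and $T$, both $\frac1{\gamma T}\sum_{t\le T}\mathbb EL_t$ and $\frac1T\sum_{t\le T}\mathbb E\,\mathrm{err}_t-\alpha$ are at most
$$6\alpha e^{-b/4}+\frac3{\gamma T}+\frac4T\sum_{t=1}^T\mathbb E\exp\Big(-\frac{\alpha\, r_t\,\mu(X)}{32\kappa}\Big).$$

The three terms account for projection, initialization, and the local sample size $r_t\mu(X)$. The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the first term is unavoidable for every localizer.

**Theorem 3.4 (Step-size threshold).**

(a) If $\kappa<\infty$, then
$$\mathrm{Low}\ge\frac\alpha{128}e^{-132b},\qquad \mathrm{Err}-\alpha\ge\frac\alpha{128}e^{-132b}-e^{-1/(4\gamma)} .$$
If $b\ge6$, both $\mathrm{Low}$ and $\mathrm{Err}-\alpha$ are at most $6\alpha e^{-b/4}$.

(b) For every localizer,
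$$\frac{\alpha\gamma\kappa}{1+2\alpha\gamma\kappa}\le\mathrm{Err}\le\frac12,$$
where the left side is $1/2$ if $\kappa=\infty$.

(c) Fix $\alpha$. Along any sequence of localizers and step sizes with $\gamma\to0$, we have $\mathrm{Err}\to\alpha$ if and only if $\gamma\kappa\to0$. If $\gamma\kappa\to\infty$, then $\mathrm{Err}\to1/2$.

**Remark on finite sets.** The failure can be avoided while keeping the sets finite. Maintain the unprojected state $a_{t+1}=a_t+\gamma(\alpha-\mathrm{err}_t)$ of [4], with $a_1\in[0,1]$, and predict at level $\Pi_{[0,1]}(a_t)$.

While $a_t<0$, a miss requires $S_t$ to exceed every score in the window. This event has probability at most $1/(r_t+1)$. If it occurs $N_T$ times by round $T$, then $a_{T+1}\ge-\gamma(1+N_T)$. Telescoping gives, for every localizer,
$$\frac1T\sum_{t\le T}\mathbb E\,\mathrm{err}_t\le\alpha+\frac{1+1/\gamma}T+\frac1T\sum_{t\le T}\frac1{r_t+1}.$$
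The dependence on $\kappa$ thus comes from discarding the deficit.

### 3.3 Hub numbers of radial localizers

Let $\kappa_d$ be the hub number of $H(x,x')=\exp(-\|x-x'\|_2/h)$ on $\mathbb R^d$. By scaling, it does not depend on $h$. For independent uniform unit vectors $\omega,\omega'$, put
$$Z=\|\omega-\omega'\|_2,\qquad J_d=\int_0^\infty\frac{dr}{\mathbb E\,e^{r(1-Z)}} .$$

**Theorem 3.5 (Values of the hub number).**

(a) For every $d$, $\ (1+J_d)/2\le\kappa_d\le1+2J_d$.

(b) $\kappa_1=1+\pi/2$.

(c) As $d\to\infty$, $\ \kappa_d\sim J_d/2\sim\frac7{24}\sqrt{6\pi d}\,(4/3)^{d/2}$.

(d) Let $H(x,x')=\varphi(\|x-x'\|_2)$ be a localizer on $\mathbb R^d$, with $\varphi$ nonincreasing and $\varphi(r)\to0$ as $r\to\infty$. Then $\kappa(H)<\infty$ if and only if $\int_{\mathbb R^d}\varphi(\|x\|_2)\,dx<\infty$.

The proof is in Appendix D. The theorem has three direct consequences.

- On the line, exponential baseLCP at nominal coverage $90\%$ covers with probability at least $74.2\%$, for every bandwidth, sample size and exchangeable law. For some i.i.d. laws its coverage is below $77.8\%$.
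- As $d\to\infty$, exponential OLCP has $\mathrm{Err}\to\alpha$ for vanishing step sizes exactly when $\gamma=o\big(d^{-1/2}(3/4)^{d/2}\big)$.
- For the Cauchy localizer $(1+\|x-x'\|_2^2)^{-1}$ in dimension $d\ge2$, $\mathrm{Err}=1/2$ however small the step size is.

## 4 Conclusion and future work

Projected feedback corrects a localized quantile uniformly over i.i.d. laws exactly when its steps are small compared with $1/\kappa$. The constants $1/4$ and $132$ in the exponent are not sharp, and our upper bounds for OLCP use independence.

We also fix the metric and bandwidth in advance. The experiments in [7] standardize the covariates and use a bandwidth of order $\sqrt d$, so our lower bounds do not imply failure there. Indeed, if $H\ge\eta$ on the covariate space, the last constraint in (2) gives $\kappa\le1/\eta$. Data-dependent bandwidths and dependent streams are natural next cases.

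## A Proof of Proposition 3.2

**Step 1: Split mass among hubs.** Suppose that finitely many points $z_k$ and weights $\lambda_k>0$ satisfy
$$\sum_{j\le i}m_jH(x_i,x_j)\le\sum_k\lambda_kH(x_i,z_k)\qquad\text{for all } i.$$
We claim that $\sum_im_i\le\kappa\sum_k\lambda_k$. The argument is a weighted form of greedy coloring.

We split $m_i=\sum_km_{ik}$ inductively. Given the splits for $j<i$, put
$$s_{ik}=\lambda_kH(x_i,z_k)-\sum_{j<i}m_{jk}H(x_i,x_j).$$
The hypothesis and $H(x_i,x_i)=1$ give $\sum_ks_{ik}\ge m_i$. We can therefore choose $0\le m_{ik}\le(s_{ik})_+$ with sum $m_i$.

For each $k$, the pairs $(x_i,m_{ik}/\lambda_k)$ with $m_{ik}>0$ are admissible with hub $z_k$. Hence $\sum_im_{ik}\le\kappa\lambda_k$, and the claim follows.

**Step 2: Upper bound.** List the indices with $p_i\le u$ in nonincreasing order of score, and give each mass $1$. They satisfy the hypothesis of Step 1 with $z_k=X_k$ and $\lambda_k=u$ for $k\le n+1$. So there are at most $\kappa u(n+1)$ of them, and exchangeability gives the first claim in (a).

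For i.i.d. data, the law of large numbers gives $p_{n+1}-\beta^*(X_{n+1},S_{n+1})\to0$ in probability. Thus $\mathbb P(\beta^*\le u)\le\kappa u'$ for every $u'\in(u,1)$, which gives the second claim.

**Step 3: Construct laws with small ranks.**

**Lemma A.1.** Let $G$ be an atomless measure on $(0,\infty)$ with mass $q<1$ and $\int v^{-1}G(dv)<\kappa(1-q)$. There is a law $P$ such that
$$\mathbb P\Big(\beta^*\le\frac v{1+v}\Big)\ge G((0,v])\qquad\text{for all }v>0.$$

*Proof.* Put $\Gamma(v)=(1-q)^{-1}\int_{(0,v]}w^{-1}G(dw)$. Choose an admissible sequence, with hub $z$, whose mass exceeds $\Gamma(\infty)$. Let $i(v)$ be the least $i\ge1$ with $m_1+\dots+m_i\ge\Gamma(v)$. Since $\Gamma$ is continuous, the set $\{v:i(v)=j\}$ has $d\Gamma$-measure at most $m_j$.

Let $P$ be $(1-q)\delta_{(z,0)}$ plus the image of $G$ under $v\mapsto(x_{i(v)},e^{-v})$. At the point indexed by $v$, with $i=i(v)$, the numerator of $\beta^*$ is
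$$\int_{(0,v]}H(x_i,x_{i(w)})\,G(dw)\le(1-q)v\sum_{j\le i}m_jH(x_i,x_j)\le(1-q)vH(x_i,z).$$
The denominator exceeds the numerator by at least $(1-q)H(x_i,z)$. So $\beta^*\le v/(1+v)$ at this point. ∎

For (b), take $v<u/(1-u)$ and $q<\kappa v/(1+\kappa v)$. Let $G$ have mass $q$ and be uniform on a sufficiently short interval ending at $v$. The lemma gives $\mathbb P(\beta^*<u)\ge q$, so $\liminf_n\mathbb P(p_{n+1}\le u)\ge q$. Now let $q$ and $v$ increase to their limits. ∎

We will also use a continuous form of Definition 3.1.

**Lemma A.2.** Let $\mathcal X=\mathbb R^d$. If a finite measure $\sigma$ satisfies
$$\int_{\|y\|\ge\|x\|}H(x,y)\,\sigma(dy)\le H(x,0)\qquad\text{for $\sigma$-almost every }x,$$
then its total mass $|\sigma|$ is at most $\kappa$.

*Proof.* Form $P$ by normalizing a unit atom at $(0,0)$ together with $\theta\sigma$, where a point $x$ of the latter has score $1+\|x\|$. On the second part $\beta^*\le\theta$. Proposition 3.2(a) gives $\theta|\sigma|/(1+\theta|\sigma|)\le\kappa\theta$. Let $\theta\downarrow0$. ∎

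## B Proof of Theorem 3.3

Here and in Appendix C, write
$$A_t=\alpha_t/\gamma,\qquad A_t'=A_t+\alpha-\mathrm{err}_t,\qquad \ell_t=L_t/\gamma .$$
Then $A_{t+1}$ is the projection of $A'_t$ onto $[0,1/\gamma]$. Put $a=b/4$ and $u=\gamma a=\alpha/(4\kappa)$, and define
$$\xi_t=\mathbf 1\{\beta_t^*\le2u\},\qquad\zeta_t=\mathbf 1\{\beta_t\le u,\ \beta^*_t>2u\}.$$
The variable $\xi_t$ is independent of the past, and $\mathbb E\xi_t\le\alpha/2$ by Proposition 3.2.

**Step 1: Estimation error.** Condition on $(X_t,S_t)=(x,s)$ with $p=\beta^*(x,s)>2u$. The variable $W=H(x,X)(\mathbf 1\{S\ge s\}-u)$ satisfies $|W|\le1$ and
$$\mathbb EW=\mu(x)(p-u),\qquad \mathbb EW^2\le\mu(x)(p-2pu+u^2)\le2\mu(x)(p-u).$$
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-W/4}\le e^{-\mu(x)u/8}$.

The event $\beta_t\le u$ means that a sum of $r_t$ independent copies of $W$ is nonpositive. Markov's inequality gives
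$$\mathbb E\zeta_t\le\mathbb E\exp\{-\alpha r_t\mu(X)/(32\kappa)\}.\tag{3}$$

**Step 2: Drift inequality.** Let $\psi(y)=\max(e^{-y},e^{-a})$. Projection at $1/\gamma\ge a$ leaves $\psi$ unchanged. Projection at zero lowers it by $e^{\ell_t}-1$. Hence
$$\psi(A_{t+1})\le\psi(A_t')-\ell_t.$$

If $A_t>a$, then $\psi(A'_t)-\psi(A_t)\le2e^{-a}\mathrm{err}_t$.

If $A_t\le a$, then $\mathrm{err}_t\le\xi_t+\zeta_t$ and $A_t'\le a+\alpha$. Therefore
$$\psi(A_t')\le e^{-A_t'}+\alpha e^{-a}\le e^{-A_t-\alpha}(1+2\xi_t)+2\zeta_t+\alpha e^{-a}.$$
Given the past, the first term on the right has mean at most $e^{-A_t}e^{-\alpha}(1+\alpha)\le\psi(A_t)$.

Summing over both cases,
$$\sum_t\mathbb E\ell_t\le1+e^{-a}\Big(\alpha T+2\sum_t\mathbb E\,\mathrm{err}_t\Big)+2\sum_t\mathbb E\zeta_t .$$

**Step 3: Combine the bounds.** By (1), $\sum_t\mathrm{err}_t\le\alpha T+1/\gamma+\sum_t\ell_t$. Since $b\ge6$, we have $e^{-a}\le1/4$. Substituting and rearranging,
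$$\sum_t\mathbb E\ell_t\le6\alpha Te^{-a}+2+\frac1\gamma+4\sum_t\mathbb E\zeta_t .$$
Both claims follow from (1), (3) and $2\le1/\gamma$. ∎

## C Proof of Theorem 3.4

The upper bounds in (a) follow from Theorem 3.3 by dominated convergence. Part (c) follows from (a) and (b).

**Step 1: A lower bound on the miss probability.** Take $P$ from Lemma A.1, fix $a>0$, and put $f(a)=G((0,\gamma a])$. The events
$$E_t(a)=\{\beta_t^*\le\gamma a/(1+\gamma a)\}$$
are i.i.d., are independent of the past, and have probability at least $f(a)$.

By the law of large numbers, $\mathbb P(E_t(a)\cap\{\beta_t>\gamma a\})\to0$ as $R\to\infty$, uniformly over $t>R$. Outside this exceptional event,
$$A_t\ge a\ \text{ and }\ E_t(a)\quad\Longrightarrow\quad\mathrm{err}_t=1.\tag{4}$$
We use finitely many values of $a$ and bounded test functions, so the exceptions vanish in the limit.

Pass to subsequences of $T$ and then of $R$ along which all the expected time averages below converge. Denote their limits by bars, and let $\pi(a)$ be the limiting frequency of $\{A_t<a\}$. Identity (1) becomes
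$$\overline{\mathrm{err}}=\alpha+\bar\ell-\bar U/\gamma.\tag{5}$$

**Step 2: Proof of (b).** Take $q<\alpha\gamma\kappa/(1+\alpha\gamma\kappa)$. Let $G$ have mass $q$ and be uniform on a sufficiently short interval ending at $\alpha\gamma$.

Every covered round is followed by a state $A_t\ge\alpha$. By (4), $\overline{\mathrm{err}}\ge q(1-\overline{\mathrm{err}})$. Letting $q$ increase gives the lower bound.

For the upper bound, take any $P$ and consider $\lceil A_t/(1-\alpha)\rceil$. It rises by at most one on a covered round, and it falls by one on a miss with $A_t>0$. A miss with $A_t=0$ requires $S_t$ to exceed the whole window, which has probability at most $1/(r_t+1)$. Thus
$$2\sum_{t\le T}\mathbb E\,\mathrm{err}_t\le T+\Big\lceil\frac{A_1}{1-\alpha}\Big\rceil+\sum_{t\le T}\frac1{r_t+1},$$
and $\mathrm{Err}\le1/2$.

**Step 3: The law for (a).** Put $B=6b$, so that $\gamma B=6\alpha/\kappa\le3/4$. Choose $G$ so that
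$$f(a)=2\alpha\min(1,a/B)^2 .$$
Its mass is $2\alpha$, and $\int v^{-1}G(dv)=4\alpha/(\gamma B)=2\kappa/3<\kappa(1-2\alpha)$. So Lemma A.1 applies.

By (4) and (5), $\alpha+\bar\ell\ge2\alpha(1-\pi(B))$. Hence
$$\bar\ell\ge\alpha/2\qquad\text{or}\qquad\pi(B)\ge1/4.\tag{6}$$

**Step 4: Descent toward zero.** For $1/4\le a\le B$, clip $A_t$ to $[a-1/4,a]$. The clipped value rises by at most $\alpha\mathbf 1\{A_t<a\}$ per round. It falls by $1/4$ on a miss with $A_t\in[a,a+1/2)$. Since it is bounded,
$$\tfrac14f(a)\big(\pi(a+\tfrac12)-\pi(a)\big)\le\alpha\pi(a).$$
It follows that $\pi(a+\frac12)\le3(B/a)^2\pi(a)$.

Apply this at the points $a_k=1/4+k/2$ below $B$, and let $N$ be their number. Since $a_k\ge(k+1)/4$,
$$\pi(B)\le\Big(\frac{(7B)^N}{N!}\Big)^2\pi(1/4)\le e^{14B}\pi(1/4).\tag{7}$$

**Step 5: Clipping at zero.** Start from $A_t<1/4$. In the absence of misses, the state stays below $1/2$ for at most $1/\alpha$ rounds. At least $\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$ of these rounds lie in $[1/4,1/2)$, and $A_t$ determines which they are.

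The event $E_s(1/4)$ occurs in at least one of those rounds with probability at least
$$1-e^{-f(1/4)/(8\alpha)}\ge\tfrac18\min\{1,1/(4B)\}^2\ge\tfrac18e^{-8B}.$$
By (4), there is then a miss at a state below $1/2$. Such a miss has $\ell_s\ge1/4$. Averaging over the starting round gives
$$\bar\ell\ge\frac\alpha{32}e^{-8B}\pi(1/4).$$
Together with (6) and (7), this yields $\bar\ell\ge\frac\alpha{128}e^{-22B}=\frac\alpha{128}e^{-132b}$.

**Step 6: Clipping at one.** Let $\psi(y)=\exp\{\max(y,B+1)\}$. When $A_t\ge B+2$, its limiting drift before projection is nonpositive by (4), because
$$e^\alpha\{1-2\alpha(1-e^{-1})\}\le1.$$
When $A_t<B+2$, it rises by at most $e^{B+2}(e^\alpha-1)\le e^B$.

Projection at zero leaves $\psi$ unchanged. Since $1/\gamma-B\ge1/(4\gamma)\ge1$, projection at $1/\gamma$ lowers it by at least $e^{1/\gamma}U_t/\gamma$. Therefore
$$\bar U/\gamma\le e^{B-1/\gamma}\le e^{-1/(4\gamma)}.$$
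Substituting in (5) completes (a). ∎

## D Proof of Theorem 3.5

In Steps 1–5 take $h=1$ and place the hub at the origin. Define
$$K(r,s)=\mathbb Ee^{-\|r\omega-s\omega'\|},\qquad k(r)=\mathbb Ee^{-rZ},\qquad M(r)=\frac{e^{-r}}{k(r)},\qquad c(r)=e^{2r}k(r).$$
Then $J_d=\int_0^\infty M$. The function $M$ decays exponentially because $\mathbb P(Z\le1/2)>0$. The function $c$ is nondecreasing because $Z\le2$.

We use the following consequence of the layer-cake formula twice. If $g$ is bounded and $f\ge0$ is nonincreasing and integrable, then
$$\int_0^ag\le0\ \text{ for all }a\le a_1\quad\Longrightarrow\quad\int_0^{a_1}fg\le0.\tag{8}$$

**Step 1: Reduce to radii.** Given an admissible sequence, put $\nu=\sum_im_i\delta_{\|x_i\|}$. The last constraint in (2) and the triangle inequality give
$$\int e^{-r}\,d\nu\le1.\tag{9}$$

Reducing the masses to $m_i'\le m_i$ preserves (2). Multiplying constraint $i$ by $m_i'$ and summing,
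$$\sum_{i,j}m_i'm_j'H(x_i,x_j)\le2\sum_im_i'e^{-\|x_i\|}.$$
The exponential kernel is positive definite, so the left side is a convex function of the measure $\sum_i m_i'\delta_{x_i}$. It is also invariant under orthogonal maps. Averaging the measure over the orthogonal group can therefore only decrease it. Thus
$$\iint K\,d\nu'\,d\nu'\le2\int e^{-r}\,d\nu'\qquad\text{for every }0\le\nu'\le\nu.\tag{10}$$

Finally, $\|r\omega-s\omega'\|\le rZ+s-r$ for $s\ge r$. Hence
$$K(r,s)\ge e^{-r-s}c(\min(r,s)),\tag{11}$$
with equality when $d=1$.

**Step 2: Proof of (a).** Let $\tau(r)=\int_{[r,\infty)}e^{-s}d\nu(s)$. Applying (10) and (11) to the restriction of $\nu$ to $[r,\infty)$ gives $\tau(r)\le2/c(r)$. With (9),
$$|\nu|=\tau(0)+\int_0^\infty e^r\tau(r)\,dr\le1+2J_d .$$

For the lower bound, we use the Dunkl–Williams inequality [3] in the form
$$\|r\omega-s\omega'\|^2=(r-s)^2+rsZ^2\ge\tfrac14(r+s)^2Z^2 .$$
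By Cauchy–Schwarz, it implies $K(r,s)\le\sqrt{k(r)k(s)}$.

Let $\sigma$ be the rotation-invariant measure whose radius has density
$$\rho=M\Big(1+\frac{k'}{2k}\Big)=\frac{M-M'}2 .$$
This is nonnegative because $-k'/k\le2$. Since $\sqrt k\,\rho=-(e^{-r}/\sqrt k)'$, we have $\int_r^\infty K(r,s)\rho(s)\,ds\le e^{-r}$. Lemma A.2 gives $\kappa_d\ge\int_0^\infty\rho=(1+J_d)/2$.

**Step 3: Proof of (b).** For $d=1$, $c(r)=(1+e^{2r})/2$. Take the radial density $\rho(r)=-e^r(1/c)'(r)$. Equality in (11) gives $\int_r^\infty K(r,s)\rho(s)\,ds=e^{-r}$. By Lemma A.2,
$$\kappa_1\ge\int_0^\infty\rho=1+\int_0^\infty\frac{dr}{\cosh r}=1+\frac\pi2 .$$

Conversely, let $y(v)$, $0<v\le\tau(0)\le1$, be the nonincreasing rearrangement of $e^r$ under the measure $e^{-r}d\nu$. Then $|\nu|=\int_0^{\tau(0)}y$. Apply (10) and (11) to the part of $\nu$ that corresponds to $(0,a]$, splitting an atom if necessary. This gives
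$$\int_0^av\,(1+y(v)^2)\,dv\le2a .$$
Put $y_*(v)=\sqrt{2/v-1}$. Since $2yy_*\le y^2+y_*^2$,
$$y(v)\le y_*(v)+\frac{v(1+y(v)^2)-2}{2\sqrt{2v-v^2}} .$$
The denominator increases on $(0,1]$, so the last term has nonpositive integral by (8). Therefore $|\nu|\le\int_0^1\sqrt{2/v-1}\,dv=1+\pi/2$.

**Step 4: Bound the mass in a shell.** Fix $\Delta>0$ and $r>0$. Define
$$\delta(r)=\frac{\mathbb E[|Z-1|e^{-rZ}]}{k(r)},\qquad\eta(r)=\min\{2\Delta,\ 3\Delta\delta(r)+\Delta^2/r\}.$$
For $s,t\in[r,r+\Delta]$ with mean $\bar s$, we have $\|s\omega-t\omega'\|\le(\Delta^2+\bar s^2Z^2)^{1/2}$. Treating $Z<1/2$ and $Z\ge1/2$ separately gives
$$\|s\omega-t\omega'\|\le rZ+(\bar s-r)+\min\{2\Delta,\ 3\Delta|Z-1|+\Delta^2/r\}.$$
Jensen's inequality under the law tilted by $e^{-rZ}$ now yields
$$K(s,t)\ge k(r)e^{-\eta(r)}w(s)w(t),\qquad w(s)=e^{-(s-r)/2}.$$
With $\Lambda=e^{\eta(r)}M(r)$, inequality (10) gives $(\int w\,d\nu')^2\le2\Lambda\int w^2d\nu'$ for every $\nu'\le\nu$ supported on the shell.

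Let $\tilde w$, defined on $(0,a_1]$, be the nondecreasing rearrangement of $w$ under $w\,d\nu$ on the shell. Then
$$\int_0^a\Big(\frac v\Lambda-\tilde w(v)\Big)dv\le0\quad(a\le a_1),\qquad a_1\le2\Lambda,\qquad\nu([r,r+\Delta])=\int_0^{a_1}\frac{dv}{\tilde w(v)} .$$
Let $\chi(y)=1/y$ for $y\ge e^{-\Delta/2}$, extended to the left by its tangent line. Convexity gives
$$1/\tilde w\le\chi(v/\Lambda)+\tilde w^{-2}(v/\Lambda-\tilde w).$$
By (8),
$$\nu([r,r+\Delta])\le\Lambda\int_0^2\chi=\Lambda\Big(\frac32+\log2+\frac\Delta2\Big)\le\Lambda\Big(3+\frac\Delta2\Big).$$
Integrate over $r>0$, and use $\nu([0,\Delta))\le e^\Delta$, which follows from (9). We obtain
$$\kappa_d\le e^\Delta+\Big(\frac12+\frac3\Delta\Big)\int_0^\infty e^{\eta(r)}M(r)\,dr.\tag{12}$$

**Step 5: Proof of (c).** Put $n=d-3$. The density of $Z$ on $(0,2)$ is $c_d\,z\,e^{n\phi(z)}$, where
$$\phi(z)=\log z+\tfrac12\log(1-z^2/4),\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\sim\sqrt{\frac n{2\pi}} .$$
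We have $\phi(1)=\log(\sqrt3/2)$, $\phi'(1)=2/3$ and $\phi''(1)=-14/9$. Also $\phi''\le-1/4$ on $(0,2)$.

Set $r=2n/3+x\sqrt n$ with $x$ fixed, and substitute $z=1+v/\sqrt n$. Dominated convergence, with a constant multiple of $e^{-v^2/8-xv}$ as envelope, gives
$$\frac{(2/\sqrt3)^n}{M(r)}\longrightarrow\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{-7v^2/9-xv}\,dv=\frac3{\sqrt{14}}\,e^{9x^2/28}.$$
The same calculation gives $\delta(r)=O(n^{-1/2})$, so $\eta(r)\to0$.

The function $M$ is the reciprocal of a moment generating function, so it is log-concave. Its rescaled versions converge pointwise to a Gaussian function, and hence have a common integrable exponential envelope for large $d$. Since $\eta\le2\Delta$, dominated convergence gives
$$\int_0^\infty e^\eta M\ \sim\ J_d\ \sim\ \frac{14}9\sqrt{2\pi n}\,\Big(\frac2{\sqrt3}\Big)^n\ \sim\ \frac7{12}\sqrt{6\pi d}\,\Big(\frac43\Big)^{d/2}.$$
By (12), $\limsup_d\kappa_d/J_d\le1/2+3/\Delta$. Let $\Delta\to\infty$ and use the lower bound in (a).

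**Step 6: Proof of (d).** Suppose that the kernel is integrable. Partition $\mathbb R^d$ into congruent cubes of diameter one, and translate the hub to the origin. The constraint at the last point in a cube $Q$ bounds the mass in $Q$ by $\sup_{x\in Q}\varphi(\|x\|)/\varphi(1)$.

This supremum is at most $\varphi((\|y\|-1)_+)$ for every $y\in Q$. The latter function is integrable, so the sum over cubes is finite.

Suppose instead that $\Psi(r)=\int_{\|y\|\le r}\varphi(\|y\|)\,dy\to\infty$. Given $N$, choose $1=a_1<b_1<a_2<\dots<b_N$ with
$$\Psi(b_k)=e\Psi(a_k),\qquad N\varphi(a_{k+1}-b_k)\le\varphi(b_k).$$
Let $\sigma$ have density $\varphi(\|y\|)/\Psi(\|y\|)$ on the annuli $a_k\le\|y\|\le b_k$. Each annulus has mass one.

Fix $x$ with $r=\|x\|\in[a_k,b_k]$, and split $\int_{\|y\|\ge r}H(x,y)\,\sigma(dy)$ into three parts.

- Points with $\|y-x\|\le r$ contribute at most $\Psi(r)\cdot\varphi(r)/\Psi(r)=\varphi(r)$.
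- The other points of the same annulus contribute at most $\varphi(r)$.
- The later annuli contribute at most $N\varphi(a_{k+1}-b_k)\le\varphi(r)$.

Lemma A.2 therefore applies to $\sigma/3$. It gives $\kappa\ge N/3$ for every $N$, so $\kappa=\infty$. ∎
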